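# Top-k Multiclass Classification in Polynomial Time under Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex surrogates for the top-$k$ error can be minimized quickly, but this does not guarantee a top-$k$ error close to that of the best linear classifier. We give efficient algorithms with such guarantees. We assume that the features have a log-concave density, and we need no margin and no model of how the label is chosen among the plausible classes. For $m$ classes and arbitrary labels, our first algorithm runs in fully polynomial time and reaches error $O(\log^2(m/\varepsilon))\,\mathrm{opt}_k+\varepsilon$ with $1+O((k-1)\log^2(m/\varepsilon))$ guesses. If some linear classifier has zero top-$k$ error, a second algorithm reaches any fixed error $\varepsilon$ with exactly $k$ guesses, in polynomial time whose exponent does not depend on $k$. For statistical query algorithms that exponent must grow as $\varepsilon\to0$, even with Gaussian features.

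## 1 Introduction

With hundreds of classes, an example often fits several labels, and the annotator records only one. A classifier is then usually allowed $k$ guesses. Lapin, Hein and Schiele [17] proposed to train for this criterion directly. They observed that the natural objective is nonconvex and replaced it by a convex upper bound, the top-$k$ hinge loss.

Suppose a linear classifier with small top-$k$ error exists. Can a comparably good predictor be found efficiently? For $k=1$ and separable data, linear programming does it. For $k\ge2$, an example does not reveal which classes may outscore its label, and these classes may win by arbitrarily large amounts. Even a perfect top-$k$ classifier can therefore have an enormous hinge loss.

We answer the question for log-concave feature distributions, which include all Gaussians and the uniform distributions on convex bodies. For noisy labels we boost over the **top-$k$ simplex** of [17]. This reduces the task to binary problems with a low noise rate but a badly distorted input distribution. We solve these by cutting the space along directions in which the data are unusually thin.

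For separable labels we show that the nonconvex top-$k$ regions can be nearly covered by **convex sets of small overlap**, and that ordinary one-vs-one SVMs find these sets. The top-$k$ SVM, run on features built from this cover, then brings the number of guesses down to exactly $k$.

## 2 Top-k Error under Log-Concave Distributions

Examples $(x,y)$ are drawn independently from a distribution on $\mathbb R^d\times[m]$. The marginal $\mu$ of $x$ has an unknown log-concave density, and the law of $y$ given $x$ is arbitrary. Let $1\le k<m$, $0<\varepsilon\le1$ and $[a]_+=\max\{0,a\}$. For score functions $s=(s_1,\dots,s_m)$, put
$$\operatorname{rank}_s(x,j)=\#\{l: s_l(x)\ge s_j(x)\}.$$
Ties count against the label, so at most $r$ labels have rank at most $r$. Define
$$\mathrm{opt}_k=\inf_s\Pr[\operatorname{rank}_s(x,y)>k],$$
where the infimum is over affine scores. The distribution is *top-$k$ separable* if some affine $s$ has $\operatorname{rank}_s(x,y)\le k$ almost surely.

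A predictor with $L$ guesses returns a set of at most $L$ labels at every $x$, and errs if the set misses $y$. It need not be linear. As usual for continuous distributions, we ignore the precision of the inputs and count convex linear and quadratic programming as polynomial time.

We use two objects from [17], the top-$K$ simplex and the top-$K$ hinge loss:
$$\Delta_K(r)=\Big\{\lambda\in\mathbb R^{m-1}:\langle\mathbf 1,\lambda\rangle\le r,\ 0\le\lambda_l\le\tfrac1K\langle\mathbf 1,\lambda\rangle\Big\},$$
$$\phi_K(f,y)=\Big[1+\frac1K\sum_{j=1}^K f^{\setminus y}_{[j]}-f_y\Big]_+ .$$
Here $f^{\setminus y}_{[j]}$ is the $j$-th largest score other than $f_y$. The ground truth coordinate is left out, as in the dual update of [17].

### 2.1 Main Results

Each algorithm succeeds with probability at least $2/3$, which repetition and validation can amplify.

**Theorem 1 (arbitrary labels).** *In time $\mathrm{poly}(d,m,1/\varepsilon)$ one can learn a predictor with $1+O((k-1)\log^2(m/\varepsilon))$ guesses and error at most $O(\log^2(m/\varepsilon))\,\mathrm{opt}_k+\varepsilon$.*

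**Theorem 2 (separable labels).** *If the distribution is top-$k$ separable, error at most $\varepsilon$ can be reached*

*(a) with at most $220k/\varepsilon$ guesses, in time $\mathrm{poly}(d,m,1/\varepsilon)$;*

*(b) by a randomized predictor with exactly $k$ guesses, in time $(dm)^{c(\varepsilon)}$, where $c(\varepsilon)$ depends on $\varepsilon$ alone.*

A statistical query (SQ) algorithm sees the distribution only through expectations of $[-1,1]$-valued functions, each answered within a tolerance $\tau$.

**Theorem 3 (limits).** *Let $m=k+1\ge144$ and $d\ge m^8$. Suppose an SQ algorithm with $Q$ queries of tolerance $\tau$ reaches error $1/(2m)$ with $k$ guesses, with probability $2/3$, on every top-$k$ separable distribution with $\mu=\mathcal N(0,I_d)$. Then $Q/\tau^2\ge d^{\Omega(\log k)}$.*

So in the SQ model, fully polynomial time requires extra guesses, and exactly $k$ guesses require an exponent $\Omega(\log(1/\varepsilon))$.

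### 2.2 Relation to Earlier Work

**Top-$k$ losses and lists.** Work following [17] studies the consistency of surrogates [12, 18, 19, 25]. It does not give efficient learners that compete with the best linear classifier. List learning theory [8, 21] determines sample complexity. The list Perceptron [20] is efficient, but assumes that the true label has the largest score. To our knowledge, Theorems 1 and 2 are the first polynomial-time guarantees of this kind for unbounded $k$.

**Why restrict the marginal.** Top-$k$ separable data can encode an intersection of $k$ halfspaces $\{u_j>0\}$. Take scores $0,u_1,\dots,u_k$. Use the label with score $0$ outside the intersection, and a random other label inside it. For arbitrary marginals, learning such intersections has SQ complexity $d^{\Omega(k)}$ [23], and the known general algorithms are subexponential [1].

**The case $k=1$.** The closest results are due to Diakonikolas, Iakovidis and Ma [9], who reach error $\tilde O(m^{3/2}\sqrt{\mathrm{opt}_1})+\varepsilon$ for general $m$ and Gaussian features, and to Diakonikolas, Kane and Ma [10] for log-concave features. Both reduce to binary problems, as we do, and their reductions lose polynomial factors in $m$. For $k=1$, Theorem 1 makes a single guess and loses only $\log^2(m/\varepsilon)$. For two classes, error $O(\mathrm{opt})+\varepsilon$ is known for homogeneous halfspaces under isotropic log-concave marginals [2].

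**Techniques.** Smooth boosting with a spectral step and an averaging classifier appears in [16], localization to slabs in [2], and boosting by projections in [3]. Lemma 2 uses the log-concave majorant of a tail function, as in [4]. Section 5.2 builds on polynomial approximation and sandwiching under log-concave measures [13, 15]. Section 6 follows the moment matching method of [11]; see [14] for a related bound on intersections of halfspaces.

### 2.3 Standard Facts

Conditioning on a convex set of positive measure preserves log-concavity. For open sets $A,B$ and $0<\lambda<1$, Prékopa's inequality [22] states that
$$\mu((1-\lambda)A+\lambda B)\ge\mu(A)^{1-\lambda}\mu(B)^\lambda.\tag{1}$$
There is an absolute constant $C_0\ge1$ such that, for every log-concave $\mu$, every affine $v$ with $\mathbb E_\mu v^2=1$ and every $a>0$,
$$\mu\{|v|\le a\}\le C_0a,\qquad \mu\{|v|>a\}\le2e^{-a/C_0};\tag{2}$$
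see [6, 7].

We also use *uniform convergence* [24]. If a class of events induces at most $n^{V}$ patterns on any $n\ge2$ points, then with probability $0.99$ all empirical frequencies are within $O(\sqrt{V\log n/n})$ of the true probabilities. We bound $V$ using the fact that $q\ge2$ affine functions of $N$ parameters have $q^{O(N)}$ sign patterns.

## 3 Optimization Framework

We first reduce Theorem 1 to the following weak learner, which is constructed in § 4.

**Proposition 1.** *There are absolute constants $\alpha_0,c_1,C_1>0$ with the following property. Let $\alpha\le\alpha_0$ and $\Lambda=\log(1/\alpha)$, and draw $n\ge(d/\alpha)^{C_1}$ points $x_i$ from $\mu$. With probability $0.99$, the following holds for all signs $\sigma_i$ and all probability vectors $\nu$ with $\nu_i\le1/(\alpha n)$.*

*If some affine $u$ satisfies $\nu\{i:\sigma_iu(x_i)\le0\}\le c_1/\Lambda^2$, then in time $\mathrm{poly}(n,d,1/\alpha)$ one can find an affine $v$ and an intersection $B$ of $O(\Lambda)$ halfspaces such that*
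$$\sum_i\nu_i\sigma_i\mathbf 1_B(x_i)\operatorname{sign}v(x_i)\ge\alpha^{C_1}.$$

Fix the parameters
$$\alpha=\min\Big\{\alpha_0,\frac{\varepsilon}{4m^2}\Big\},\quad \eta=\frac{c_1}{\Lambda^2},\quad K=\max\Big\{1,\Big\lceil\frac{4(k-1)}\eta\Big\rceil\Big\},\quad \gamma=\frac{\alpha^{C_1}}{2m^2}.$$
If $K\ge m$ we return all labels, so assume $K<m$.

A *pairwise predictor* is a family of functions $F_{jl}=-F_{lj}$. Its list is
$$S_F(x)=\{j: F_{jl}(x)\le0\text{ for fewer than $K$ labels }l\ne j\}.$$
Every pair of listed labels produces at least one nonpositive entry. A list of size $r$ therefore satisfies $\binom r2\le r(K-1)$, which gives
$$|S_F(x)|\le2K-1.\tag{3}$$

Given training examples $(x_i,y_i)$, let $a(F)$ be the vector of margins $F_{y_il}(x_i)$ for $l\ne y_i$. For an integer $1\le b\le n$, the dual variables range over
$$\mathcal Q_b=\Big\{(\lambda_1,\dots,\lambda_n):\lambda_i\in\Delta_K(1/b),\ \sum_i\langle\mathbf 1,\lambda_i\rangle=1\Big\}.$$
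The radius $1/b$ limits the weight of a mislabeled example. The cap in $\Delta_K$ limits the weight of the classes that legitimately outscore a correct label.

**Proposition 2.** *Let the sample satisfy Proposition 1, and let $b\ge\varepsilon n/2$. Suppose some affine $s$ makes at most $\eta b/4$ top-$k$ errors on the sample. Then for every $\lambda\in\mathcal Q_b$ one can find in polynomial time a pairwise predictor $g$ with values in $[-1,1]$ and $\langle\lambda,a(g)\rangle\ge\gamma$.*

*Proof.* Call an entry $(i,l)$ noisy if $s_l(x_i)\ge s_{y_i}(x_i)$. The examples on which $s$ errs have total weight at most $\eta/4$. Every other example has at most $k-1$ noisy entries, which carry at most a fraction $(k-1)/K\le\eta/4$ of its weight. The total noisy weight is thus at most $\eta/2$.

Group the entries by the unordered pair $\{y_i,l\}$. Groups of weight below $1/(2m^2)$ weigh at most $1/4$ in total. Groups whose noisy fraction exceeds $\eta$ weigh at most $1/2$. Hence some group $\{j,l\}$ is of neither kind.

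An example contributes at most one entry to this group, so its normalized weights satisfy $\nu_i\le2m^2/b\le1/(\alpha n)$. Apply Proposition 1 with $u=s_j-s_l$, taking $\sigma_i=1$ for $y_i=j$ and $\sigma_i=-1$ otherwise. Set $g_{jl}=-g_{lj}=\mathbf 1_B\operatorname{sign}v$, and set all other components to zero. The algorithm tries every group and keeps the best result. ∎

> **Algorithm 1: Boosting over the top-$K$ simplex**
>
> For each integer $b\in[\varepsilon n/2,n]$:
> 1. Set $F\leftarrow0$ and choose any $\lambda\in\mathcal Q_b$.
> 2. Repeat $T=\lceil 9m/(\varepsilon\gamma^2)\rceil$ times: compute $g$ as in Proposition 2, set $F\leftarrow F+g$, and replace $\lambda$ by the Euclidean projection of $\lambda-2a(g)/\sqrt{bnmT}$ onto $\mathcal Q_b$.
>
> Return the list predictor $S_F$ with the fewest training errors.

*Proof of Theorem 1.* The number of guesses is bounded by (3). Choose $s$ with top-$k$ error at most $\mathrm{opt}_k+\varepsilon\eta/16$. For polynomially large $n$, with probability $0.99$ it makes at most $n(\mathrm{opt}_k+\varepsilon\eta/8)$ training errors. Let
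$$b=\lceil n(4\,\mathrm{opt}_k/\eta+\varepsilon/2)\rceil.$$
If $b>n$, the claimed error bound is trivial. Otherwise Proposition 2 applies in every round of the run with this $b$.

The set $\mathcal Q_b$ has diameter at most $2/\sqrt b$, and $\|a(g)\|\le\sqrt{nm}$. With our step size, the regret of online gradient descent [26] is at most the product of these two bounds and $\sqrt T$. Therefore
$$\min_{\lambda\in\mathcal Q_b}\langle\lambda,a(F)\rangle\ge T\gamma-\sqrt{8mT/\varepsilon}>0.$$
Suppose $S_F$ missed $b$ training labels. Each of these examples has $K$ nonpositive margins. Putting weight $1/(bK)$ on those entries gives $\lambda\in\mathcal Q_b$ with $\langle\lambda,a(F)\rangle\le0$, a contradiction. The training error is thus at most $4\,\mathrm{opt}_k/\eta+\varepsilon/2$.

The output is described by $T$ pairs of labels and $O(T\Lambda)$ halfspaces, and $T$ does not depend on $n$. Uniform convergence therefore adds at most $\varepsilon/2$ for some $n=\mathrm{poly}(d,m,1/\varepsilon)$. Finally, $1/\eta=O(\log^2(m/\varepsilon))$. ∎

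## 4 Efficient Weak Learning for a Pair of Classes

The weights $\nu$ can be far from log-concave. They may concentrate so close to the hyperplane $u=0$ that a few noisy points cancel the signal. In that case $\nu$ is much thinner than $\mu$ in some direction. We can detect such a direction without knowing $u$ and zoom in, and an entropy bound limits how often this happens.

### 4.1 Regular Samples

Let $\hat\mu$ be the uniform distribution on the sample. A *cell* is an intersection of at most $D$ open or closed halfspaces. Write $\|v\|_B^2=\mathbb E_{\hat\mu}[v^2\mid B]$ and $c_0=1/(16C_0)$.

**Lemma 1.** *Let $\zeta\le1/2$. There is $R\ge1$ with $R=O(\log(1/\zeta))$ such that, for $n\ge\mathrm{poly}(d,D,1/\zeta)$, the following holds with probability $0.99$. For every cell $B$ with $\hat\mu(B)\ge\zeta$ and every affine $v\not\equiv0$,*
$$\hat\mu\big(|v|\le c_0\|v\|_B\mid B\big)\le\tfrac14,\tag{4}$$
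$$\mathbb E_{\hat\mu}\big[v^2\mathbf 1\{|v|>R\|v\|_B\}\mid B\big]\le\zeta\|v\|_B^2.\tag{5}$$

*Proof.* With suitable constants, two events hold together with probability $0.99$.

- By uniform convergence, $\hat\mu$ and $\mu$ differ by at most $\delta=O(\sqrt{dD\log n/n})$ on every intersection of $D+2$ halfspaces.
- For all $i$ and all affine $v$, we have $|v(x_i)|\le O(\sqrt d\log(nd))\|v\|_{L^2(\mu)}$. This follows from (2) for an orthonormal basis of the affine functions, a union bound, and Cauchy–Schwarz.

For large $n$ we have $\mu(B)\ge\zeta/2$. Scale $v$ so that $\mathbb E_\mu[v^2\mid B]=1$. By (2), $|v|\ge\zeta\|v\|_{L^2(\mu)}/(4C_0)$ on at least half of $B$. Hence $\|v\|_{L^2(\mu)}=O(1/\zeta)$, and all $|v(x_i)|$ are at most $A=C\sqrt d\log(nd)/\zeta$, where $C$ is a large constant.

The distribution functions of $|v|$ under $\hat\mu(\cdot\mid B)$ and $\mu(\cdot\mid B)$ differ by $O(\delta/\zeta)$. Integrate the tails up to $A$, and apply (2) to $\mu(\cdot\mid B)$ beyond $A$. For every $a\ge0$, the two conditional expectations of $v^2\mathbf 1\{|v|>a\}$ then differ by
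$$O\big(A^2\delta/\zeta+A^2e^{-A/C_0}\big).$$
This is at most $\zeta/10$ for polynomially large $n$. Taking $a=0$ gives $\frac12\le\|v\|_B\le2$. Both claims now follow from (2) for $\mu(\cdot\mid B)$. ∎

### 4.2 Splitting along Thin Directions

*Proof of Proposition 1.* Put $h=\lceil16\Lambda\rceil$ and $\omega=3^{-h}/8$. Apply Lemma 1 with $D=2h$ and $\zeta=\alpha^2\omega$, so that $1/\zeta=\mathrm{poly}(1/\alpha)$ and $R=O(\Lambda)$. Choose $c_1$ so that $\eta=c_1/\Lambda^2\le c_0^2/(64R^2)$.

Call a cell *heavy* if $\nu(B)\ge\omega$. A heavy cell has $\hat\mu(B)\ge\alpha\omega\ge\zeta$, so Lemma 1 applies to it. Call it *thin* if some affine $v$ satisfies
$$\mathbb E_\nu[v^2\mid B]<\tfrac14c_0^2\|v\|_B^2.$$
Finding such a $v$ amounts to finding a negative direction of a quadratic form.

**Splitting.** Grow a tree with root $\mathbb R^d$. Split every heavy, thin cell of depth less than $h$ into the slab $|v|\le c_0\|v\|_B$ and its two sides. The tree has at most $3^h=\mathrm{poly}(1/\alpha)$ leaves.

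Conditionally on $B$, the slab has $\nu$-mass at least $3/4$ by Markov's inequality, and $\hat\mu$-mass at most $1/4$ by (4). The relative entropy between the two conditional distributions on the children is therefore at least $\frac12\log3>\frac12$. By the chain rule,
$$\tfrac12\sum_{B\text{ split}}\nu(B)\le\mathrm{KL}(\nu\,\|\,\hat\mu)\le\Lambda.$$
The sum is the expected depth of a $\nu$-random leaf. Hence the leaves of depth $h$ have mass at most $1/8$. Leaves that are not heavy also have mass at most $1/8$. Leaves with $\nu(\sigma u\le0\mid B)>2\eta$ have mass at most $1/2$. So some leaf $B$ is heavy, is not thin, and has noise rate at most $2\eta$.

**Averaging.** Write $\mathbb E$ for expectation under $\nu(\cdot\mid B)$, and let $\bar v$ be $v$ clipped to $[-R,R]$. Since $\nu(\cdot\mid B)\le\hat\mu(\cdot\mid B)/(\alpha\omega)$, (5) shows that every affine $v$ with $\|v\|_B=1$ satisfies
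$$\mathbb E|v-\bar v|\le\mathbb E\big[v^2\mathbf 1\{|v|>R\}\big]\le\alpha.\tag{6}$$
Scale $u$ so that $\|u\|_B=1$. As $B$ is not thin, (6) gives $\mathbb E|\bar u|\ge(c_0^2/4-\alpha)/R$. Therefore
$$\mathbb E[\sigma u]\ge\mathbb E|\bar u|-4\eta R-\alpha\ge\frac{3c_0^2}{16R}-2\alpha.$$
Let $v$ maximize $\mathbb E[\sigma v]$ subject to $\|v\|_B=1$, which requires solving one linear system. For small enough $\alpha_0$, (6) yields
$$\mathbb E[\sigma\bar v]\ge\frac{3c_0^2}{16R}-3\alpha\ge\frac{c_0^2}{8R}.$$
Now $\bar v/R$ is the average of $\operatorname{sign}(v-a)$ over $a\in[-R,R]$. Hence for some $a$, the function $\mathbf 1_B\operatorname{sign}(v-a)$ has correlation at least $\omega c_0^2/(8R^2)\ge\alpha^{C_1}$ with $\sigma$ under $\nu$. The algorithm tries all heavy leaves and all thresholds that differ on the sample. ∎

## 5 Learning with Exactly k Guesses

In this section the distribution is top-$k$ separable with scores $s$. The proof of Theorem 2 does not use §§ 3–4.

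### 5.1 A Convex Cover from One-vs-One SVMs

Let $\theta(x)$ be the $(k+1)$-st largest score, and put $U_j=s_j-\theta$. Label $j$ has rank at most $k$ exactly when $U_j>0$. Call $j$ *active* if this has positive probability. The true label is almost surely active.

The function $\theta$ is not convex, which is the obstacle noted in [17]. However, a label outside the top $k$ at two points stays at or below the chord of $\theta$ between them. At most $2k$ labels can therefore exceed the chord, and this is all we need.

**Lemma 2.** *There are numbers $\beta_j\ge0$ such that $\sum_{j\text{ active}}\mathbb E[1+\beta_jU_j]_+\le2ek$.*

*Proof.* Let $\pi_j=\mu\{\operatorname{rank}_s(x,j)\le2k\}$, so that $\sum_j\pi_j\le2k$. Fix an active $j$ and put $G(a)=\mu\{U_j>a\}$. Then $0<G(0)\le\pi_j$.

Let $a<0<b$, and choose $\lambda$ with $(1-\lambda)a+\lambda b=0$. If $U_j(x)>a$ and $U_j(x')>b$, then at $z=(1-\lambda)x+\lambda x'$,
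$$s_j(z)>(1-\lambda)\theta(x)+\lambda\theta(x').$$
By the observation above, $j$ has rank at most $2k$ at $z$. Thus (1) gives $G(a)^{1-\lambda}G(b)^\lambda\le\pi_j$, or equivalently
$$\frac{\log(G(a)/\pi_j)}{|a|}\le\frac{\log(\pi_j/G(b))}{b}.$$
The right side is nonnegative, and it is finite for some $b$ because $j$ is active. Let $\beta_j$ be the supremum over $a<0$ of the positive part of the left side. Then $\beta_j<\infty$, and $G(a)\le\pi_je^{-\beta_ja}$ for all real $a$. If $\beta_j>0$,
$$\mathbb E[1+\beta_jU_j]_+=\int_0^\infty G\Big(\frac{w-1}{\beta_j}\Big)dw\le e\pi_j.$$
If $\beta_j=0$, letting $a\to-\infty$ shows that $\pi_j=1$, and the same bound holds. Sum over $j$. ∎

For affine functions $h_{jl}$ with $h_{jl}+h_{lj}=1$, define the *cost* of label $j$ by
$$c_j(x)=\sum_{l\ne j}[h_{jl}(x)]_+.$$
Substituting $h_{jl}=(1-f_{jl})/2$ shows that minimizing the average of $c_y(x)$ is the same as training an unregularized binary SVM for every pair of classes.

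**Proposition 3.** *Some such family satisfies $\mathbb E\,c_y(x)\le2ek$.*

*Proof.* Order the active labels by increasing $\beta_j$, breaking ties arbitrarily. When $l$ precedes $j$, set
$$h_{jl}=1+\beta_l(s_l-s_j),\qquad h_{lj}=\beta_l(s_j-s_l).$$
For active $j$ and inactive $l$, set $h_{jl}=0$. For two inactive labels, use $1/2$.

Almost surely $s_y>\theta$, so $s_l-s_y\le U_l$. If an active $l$ precedes $y$, then $h_{yl}\le1+\beta_lU_l$. If it follows $y$, then $h_{yl}=\beta_y(s_l-s_y)\le\beta_l[U_l]_+$. In both cases $[h_{yl}]_+\le[1+\beta_lU_l]_+$, and Lemma 2 applies. ∎

*Proof of Theorem 2(a).* Minimize the empirical average of $c_y(x)$ by linear programming. By Proposition 3 and Markov's inequality, the minimum is at most $20ek$ with probability $0.9$. With $\kappa=40ek/\varepsilon$, put
$$C_j=\{x:c_j(x)\le\kappa\},\qquad S(x)=\{j:x\in C_j\}.$$
Each $C_j$ is convex, and $S$ has training error at most $\varepsilon/2$. Since $[h_{jl}]_++[h_{lj}]_+\ge1$, a list of size $r$ satisfies $\binom r2\le r\kappa$. Hence
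$$|S(x)|\le M:=\lfloor2\kappa+1\rfloor\le220k/\varepsilon.$$
Whether $c_y(x)>\kappa$ is determined by the signs of at most $2^m$ affine functions of the $O(m^2d)$ parameters. Uniform convergence thus holds with $V=O(m^3d)$, and polynomially many examples give error at most $\varepsilon$. ∎

### 5.2 The Top-k SVM on the Cover

The measure $\mu$ remains log-concave on every intersection of the sets $C_j$. On such an intersection, a comparison of two scores can be approximated by a polynomial of bounded degree, however small the intersection is. The approximation must be from above, because the true label might otherwise always be one of the few that are badly approximated.

**Lemma 3.** *For every integer $t\ge1$ and every $\delta>0$ there is a polynomial $P\ge\mathbf 1_{[0,\infty)}$ on $\mathbb R$ such that $\|P(v)-\mathbf 1\{v\ge0\}\|_{L^t(\mu)}\le\delta$ for every log-concave $\mu$ and every affine $v$ with $\mathbb E_\mu v^2=1$.*

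*Proof.* Let $g$ equal $0$ on $(-\infty,-w]$ and $1$ on $[0,\infty)$, and be linear in between. Put $a=1/(2C_0t)$. By Bernstein's theorem [5], every bounded continuous function can be approximated by polynomials in the supremum norm with weight $e^{-a|z|}$. So for any $\rho>0$ there is a polynomial $P_0$ with $|g(z)-P_0(z)|<\rho\cosh(az)$ for all $z$.

The Taylor polynomials $H_N$ of $\cosh(az)$ increase to it. Once $\deg H_N>\deg P_0$, we have $\rho H_N\ge|g-P_0|$ outside a fixed compact set. For large $N$ this also holds on that set, by uniform convergence there. Then $P=P_0+\rho H_N$ satisfies $g\le P\le g+2\rho\cosh(az)$.

By (2), $\mathbb E\cosh(av)^t\le3$, so the $L^t$ error is at most $(C_0w)^{1/t}+6\rho$. Choose $w$ and $\rho$ small. ∎

Let $K=\lfloor(1+\varepsilon)k\rfloor$. If $K\ge m$, then $k$ random labels already have error at most $\varepsilon$, so assume $K<m$. Let $\mathcal F_{t,p}$ be the span of the features $q(x)\prod_{j\in J}\mathbf 1_{C_j}(x)$, where $|J|\le t+1$ and $q$ is a monomial of degree at most $p$.

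**Proposition 4.** *There are $t,p$ depending only on $\varepsilon$, and scores $f_1,\dots,f_m\in\mathcal F_{t,p}$, such that*
$$\mathbb E\big[\mathbf 1_{C_y}(x)\,\phi_K(f(x),y)\big]\le\varepsilon/5.$$

*Proof.* Put $\xi=\varepsilon^3/2200$, so that $\xi M\le\varepsilon^2k/10$. Choose $t$ with $e^{-2\xi^2t}\le\xi$, and then $\delta$ with $2^t((1+2\delta)^t-1)\le\xi$. Take $P$ from Lemma 3, and let $p=t\deg P$.

**A sampled rank test.** Pad $S(x)$ with blanks to length $M$, and draw $t$ entries uniformly with replacement. A label $j\in S(x)$ *passes* if at most $(k/M+\xi)t$ of the draws are labels $l$ with $s_l(x)\ge s_j(x)$. Let $\psi_j(x)$ be the probability of passing, and set $\psi_j=0$ outside $C_j$.

By Hoeffding's inequality, $\psi_j\ge1-\xi$ if the rank of $j$ within $S(x)$ is at most $k$. Likewise $\psi_j\le\xi$ if that rank exceeds $k+2\xi M$. Hence, almost surely,
$$\psi_y(x)\ge1-\xi\ \text{ if }x\in C_y,\qquad\sum_j\psi_j(x)\le k+3\xi M.\tag{7}$$

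**A polynomial majorant.** Fix $j$ and a sequence $\ell=(l_1,\dots,l_t)$ of labels and blanks. Let $B$ be the intersection of $C_j$ with the sets $C_{l_i}$ of the nonblank entries. We ignore null sets $B$.

Let $u_i$ be $s_{l_i}-s_j$, scaled to unit norm in $L^2(\mu(\cdot\mid B))$. The indicator of passing is a sum, over the accepted patterns, of products of factors $\mathbf 1\{u_i\ge0\}$ and $\mathbf 1\{u_i<0\}$. Replace these by $P(u_i)$ and $P(-u_i)$. For blanks, and when $s_{l_i}\equiv s_j$, the factors are constants and we keep them. This gives a polynomial $F_{j,\ell}$ of degree at most $p$ that majorizes the indicator.

Every pattern, accepted or not, has nonnegative excess under this replacement. The excess of $F_{j,\ell}$ is therefore at most $\prod_i(P(u_i)+P(-u_i))-1$, with the product over the replaced factors. By Hölder's inequality, its mean on $B$ is at most $(1+2\delta)^t-1\le2^{-t}\xi$.

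Writing $|\ell|$ for the number of nonblank entries, define
$$\tilde f_j(x)=\sum_\ell M^{-|\ell|}\Big(1-\frac{|S(x)|}M\Big)^{t-|\ell|}\mathbf 1_B(x)F_{j,\ell}(x).$$
For $x\in C_j$, the coefficient of $F_{j,\ell}$ is the probability of drawing $\ell$, so $\tilde f_j\ge\psi_j\ge0$. Expanding $|S(x)|=\sum_l\mathbf 1_{C_l}(x)$ shows that $\tilde f_j\in\mathcal F_{t,p}$. The total excess $Z=\sum_j(\tilde f_j-\psi_j)$ satisfies
$$\mathbb EZ\le2^{-t}\xi\sum_{j,\ell}M^{-|\ell|}\mu(B)=2^{-t}\xi\,\mathbb E\Big[|S(x)|\Big(1+\frac{|S(x)|}M\Big)^t\Big]\le\xi M.$$

**The hinge loss.** Let $x\in C_y$. Using (7), $K+1>(1+\varepsilon)k$ and $k\le M$, we get
$$\tilde f_y-\frac1K\sum_{j\ne y}\tilde f_j\ge\frac{(K+1)(1-\xi)-k-3\xi M-Z}K\ge\frac{\varepsilon k/2-Z}K.$$
All $\tilde f_j$ are nonnegative, so the sum on the left bounds the sum of the $K$ largest competing scores. Thus $f=2K\tilde f/(\varepsilon k)$ has $\phi_K(f,y)\le2Z/(\varepsilon k)$, and the mean of this bound is at most $\varepsilon/5$. ∎

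*Proof of Theorem 2(b).* Compute the cover of part (a) and draw a fresh sample. On the examples with $x\in C_y$, minimize the top-$K$ hinge loss over $\mathcal F_{t,p}^m$. This is a linear program with $(dm)^{O(t+p)}$ model parameters.

By Proposition 4, with probability $0.9$ the minimum total loss is at most $2\varepsilon$ times the sample size. The loss is at least $1$ whenever $\operatorname{rank}_f(x,y)>K$. That event is determined by the signs of $m-1$ linear functions of the parameters, so uniform convergence gives
$$\Pr[x\in C_y,\ \operatorname{rank}_f(x,y)>K]\le3\varepsilon.$$
Predict a uniformly random $k$-subset of the $K$ highest scoring labels. This discards a given label with probability $1-k/K\le\varepsilon$. Including the error of the cover, the total error is at most $5\varepsilon$. Replace $\varepsilon$ by $\varepsilon/5$. ∎

## 6 Limits for Exactly k Guesses

Let $m=k+1\ge144$ and $r=\lfloor\log_9(m/16)\rfloor\ge1$. For $z\sim\mathcal N(0,I_m)$, let $a(z)$ be the index of its smallest coordinate.

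**Lemma 4.** *There are label probabilities $q_1(z),\dots,q_m(z)$ with $q_{a(z)}(z)=0$ such that $\mathbb E[q_jP]=\mathbb E[P]/m$ for every $j$ and every polynomial $P$ of degree at most $r$.*

*Proof.* The moment vectors attained by label probabilities with $q_{a(z)}=0$ form a convex set, which is compact by weak-$*$ compactness. If the required vector lies outside it, separation gives polynomials $P_j$ of degree at most $r$ with
$$\mathbb E\min_{j\ne a}P_j>\frac1m\sum_j\mathbb EP_j.$$
Subtracting their average from each, we may assume $\sum_jP_j=0$.

The $k$ numbers $P_j$, $j\ne a$, have mean $-P_a/k$. Their minimum lies below this mean by at least half their mean absolute deviation. Hence
$$k\min_{j\ne a}P_j\le2|P_a|-\tfrac12\sum_j|P_j|.$$
Gaussian hypercontractivity gives $\|P_j\|_2\le3^r\|P_j\|_1$. Since $\Pr[a=j]=1/m$, Cauchy–Schwarz yields
$$\mathbb E|P_a|\le m^{-1/2}\sum_j\|P_j\|_2\le\tfrac14\sum_j\|P_j\|_1.$$
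Thus $\mathbb E\min_{j\ne a}P_j\le0$, a contradiction. ∎

*Proof of Theorem 3.* Let $W\in\mathbb R^{d\times m}$ have uniformly random orthonormal columns, and draw $y$ from $q(W^\top x)$. This distribution is top-$k$ separable with scores $W^\top x$.

Let $D_0$ be the distribution with Gaussian $x$ and an independent uniform label. Our distribution has density $1+g_W$ relative to $D_0$, where $g_W=mq_y(W^\top x)-1$ and $\|g_W\|^2\le m$ in $L^2(D_0)$.

By Lemma 4, $g_W$ has no Hermite components of degree at most $r$. Conditioning a function of $W^\top x$ on $V^\top x$ acts on its degree-$i$ component by the $i$-th tensor power of $V^\top W$. Therefore $|\langle g_W,g_V\rangle|\le m\|V^\top W\|_F^{r+1}$.

For an independent copy $V$ of $W$, every entry of $V^\top W$ has $2i$-th moment at most $(2i/d)^i$. Bounding the operator norm of $\mathbb E[g_W\otimes g_W]$ by its Hilbert–Schmidt norm, we obtain for every query $\varphi$
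$$\mathbb E_W\langle\varphi,g_W\rangle^2\le\big(\mathbb E\langle g_W,g_V\rangle^2\big)^{1/2}\le m\Big(\frac{2(r+1)m^2}d\Big)^{(r+1)/2}\le d^{-(r+1)/4}.$$

Let the oracle answer according to $D_0$ whenever the tolerance permits. Fix the algorithm's randomness, and consider its run on the answers of $D_0$. By Markov's inequality, all these answers are permitted except with probability $Q\tau^{-2}d^{-(r+1)/4}$ over $W$.

The output of that run has error at least $1/m$ under $D_0$. Apply the same bound to its error function. Its true error is then at most $1/(2m)$ with probability at most $4m^2d^{-(r+1)/4}\le4/m^2$. Success with probability $2/3$ thus requires $Q/\tau^2\ge\frac12d^{(r+1)/4}$. ∎

## 7 Conclusion

Under log-concave features, one can compete with the best linear top-$k$ classifier in fully polynomial time, losing squared logarithmic factors in the error and in the number of guesses. On separable data, exactly $k$ guesses suffice in polynomial time at every fixed accuracy.

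The results concern complexity rather than practical speed: the polynomial in Theorem 1 has large degree, and Lemma 3 gives no explicit bound on $c(\varepsilon)$. It remains open whether the logarithmic factors in Theorem 1 can be replaced by constants, and whether Theorem 2(b) extends to noisy labels.
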